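# Quantile-Calibrated Robust Guidance Can Diverge on Clean Data: Sharp Bounds for a Gaussian Inverse Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust diffusion posterior sampling (RDP) protects a diffusion solver from outliers by down-weighting residuals above a threshold. Its guarantee is proved for a fixed threshold, while its implementation resets the threshold to a quantile of the current residuals. We determine the cost of this feedback for a standard Gaussian prior with exact score, orthonormal measurement rows, and continuous-time samplers at constant temperature.

With the probability-flow ODE and no outliers, the mean squared misfit is, with high probability, of order $\min\{\lambda,1/\alpha_T\}$. Here $\lambda\ge1$ is the guidance strength, proportional to the inverse noise variance, and $\alpha_T\le1/2$ is the initial signal level. More precise measurements can therefore make the output arbitrarily worse than an unconditional sample. We find, up to constants, how much injected noise or how high a threshold floor prevents this, and how far one gross outlier moves the output. We also show that, in the same model, no ODE guidance that pulls toward the data with bounded relative influence can fit typical clean data at two separated noise levels.

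## 1 Introduction

A Bayesian inverse problem (BIP) asks for the law of an unknown $\boldsymbol x$ given measurements $\boldsymbol y=F\boldsymbol x+\sigma\boldsymbol\epsilon$. Diffusion posterior sampling (DPS) steers a diffusion prior with the likelihood gradient at the denoised estimate [Chung et al., 2023]. This gradient grows linearly with the residual, so one corrupted measurement can dominate it.

Yang et al. [2026] address this with RDP, which caps the force of each measurement at the scale of a threshold $c$. They prove that the posterior influence function is bounded when $c$ is fixed. Their experiments instead set $c$ to the $q$-quantile of the current absolute residuals, with $q=0.75$. They report little loss on clean data, and they propose the guidance for both stochastic and probability-flow solvers. We study how far their theory can be extended to this adaptive algorithm.

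**On Accuracy for Diffusion-Based Solvers.** Recent work explains several failures of plug-in guidance. Porteous et al. [2026] analyze the bias and numerical instability of DPS. Dandapanthula and Boffi [2026] solve the plug-in flow for Gaussian targets and show that it guides too aggressively. Xu et al. [2026] prove that guidance can misallocate mass between mixture components. The failure studied here needs neither a mixture nor a discretization, and it occurs on a problem where ordinary DPS fits the data.

**On Adaptive Thresholds under Outlier Contamination.** Zheng et al. [2026] use a fixed Huber threshold in diffusion solvers. Li et al. [2026] use quantile thresholds and note that a quantile stays bounded if few enough entries are replaced. That argument concerns one residual vector. We know of no earlier analysis of the feedback between the threshold and the sampling trajectory.

The ingredients have classical relatives. Robust scale estimates can implode to zero [Rousseeuw and Croux, 1993]. Smoothing parameters set by order statistics can make reweighted least squares fail [Aravkin et al., 2019]. A bounded control can hold an unstable linear system only within a bounded region [Hu and Lin, 2001].

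**Contributions.** For the Gaussian model of Section 2:

- We prove matching upper and lower bounds on the clean-data misfit of the quantile-calibrated ODE sampler, and we locate the injected noise or threshold floor at which the failure disappears (Theorem 3.1).
- For monotone influence functions, we identify which measurements diverge at the leading order under strong guidance (Theorem 3.3). A weaker obstruction holds for arbitrary scale estimates and temperature schedules with bounded relative influence (Proposition 3.4).
- We determine the displacement caused by one gross outlier. At the same guidance strength, a fixed threshold can do better by an unbounded factor (Theorem 3.5).

## 2 Background

### 2.1 Bayesian Inverse Problems

We take

$$\boldsymbol x\sim\mathcal N(0,I_d),\qquad \boldsymbol y=F\boldsymbol x+\sigma\boldsymbol\epsilon\in\mathbb R^n,\qquad FF^\top=I_n,$$

with standard Gaussian $\boldsymbol\epsilon$ and $0<\sigma\le1$. This includes inpainting and subsampled orthogonal transforms. The misfit of an output $\boldsymbol x_0$ is

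$$\mathcal E=\tfrac1n\|\boldsymbol y-F\boldsymbol x_0\|^2 .$$

Its mean is $\sigma^2$ for an exact posterior sample and $2+\sigma^2$ for an unconditional sample. A large misfit forces a large reconstruction error, because $\|\boldsymbol x_0-\boldsymbol x\|\ge\sqrt{n\mathcal E}-\sigma\|\boldsymbol\epsilon\|$.

### 2.2 Diffusion Models for Inverse Problems

We use the variance-preserving diffusion [Song et al., 2021], with $\alpha(t)=\exp(-\int_0^t\beta)$ and $\alpha_T=\alpha(T)$. The exact score is $-\boldsymbol x_t$, which satisfies both score assumptions of Yang et al. [2026]. The denoised estimate is $\hat{\boldsymbol x}_0=\sqrt\alpha\,\boldsymbol x_t$.

Starting from $\boldsymbol x_T\sim\mathcal N(0,I_d)$, the sampler runs backward to $t=0$ along

$$\mathrm d\boldsymbol x_t=-\beta\Big[\frac{\boldsymbol x_t}2+\frac{1+\zeta^2}2(-\boldsymbol x_t+\boldsymbol g_t)\Big]\mathrm dt+\zeta\sqrt\beta\,\mathrm d\bar{\boldsymbol w}_t.\tag{1}$$

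This standard family [Zhang and Chen, 2023] contains the probability-flow ODE at $\zeta=0$ and the reverse SDE at $\zeta=1$. The RDP guidance at temperature $\tau$ is

$$\boldsymbol g_t=\frac{\tau\sqrt\alpha}{\sigma^2}F^\top\big(c_t\,\psi(r_i/c_t)\big)_{i\le n},\qquad \boldsymbol r=\boldsymbol y-F\hat{\boldsymbol x}_0,\qquad c_t=\max\{|\boldsymbol r|_{(m)},c_{\min}\}.\tag{2}$$

Here $|\boldsymbol r|_{(m)}$ is the $m$-th smallest absolute residual, with $m=\lceil qn\rceil$ and $q\in(0,1)$. The threshold is not differentiated, and the guidance is zero when $c_t=0$. The rule of Yang et al. has $c_{\min}=0$. We include the floor as a possible repair.

The influence function $\psi$ is determined by the weights. Our results hold under Assumption A.1, which covers the Huber loss and both uses of the inverse multi-quadratic (IMQ) weight:

| Weighting | $\psi(u)$ |
|---|---|
| Huber | $\max\{-1,\min\{u,1\}\}$ |
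| IMQ, weights held fixed in the gradient | $u/\sqrt{1+u^2}$ |
| IMQ, weights differentiated | $u(2+u^2)/\big(2(1+u^2)^{3/2}\big)$ |

This leads to the question of the paper:

> *When does a threshold read off the sampler's own residuals preserve accuracy on clean data, and how much protection does it then give?*

## 3 Main Results

Throughout, $\zeta,c_{\min}\in[0,1]$, $\alpha_T\le1/2$ and $\lambda\ge1$, where

$$\lambda=\frac{(1+\zeta^2)\tau}{2\sigma^2},\qquad S=\min\{\lambda,1/\alpha_T\}^{(1-\zeta^2)/2},\qquad \ell=\max\{\zeta/\sqrt\lambda,\ c_{\min}\}.$$

The scale $S$ measures the overshoot created by early guidance. The scale $\ell$ is the level at which the injected noise or the floor sustains the threshold. Positive constants $b,C$ depend only on $q$ and $\psi$. "With high probability" means with probability at least $1-Ce^{-bn}$. All proofs are in Appendix A.

### 3.1 Accuracy on Clean Measurements

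**Theorem 3.1.** *Consider (1)–(2) with clean measurements.*

*(a) If $\lambda\ell\le bS$, then with high probability at least $bn$ measurements satisfy $|y_i-[F\boldsymbol x_0]_i|\ge bS$, and*

$$bS^2\le\mathcal E\le CS^2 .$$

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $\lambda\ell\ge C_\varepsilon S$ and $\ell\le1/C_\varepsilon$, then $\mathcal E\le\varepsilon$ with probability at least $1-C_\varepsilon e^{-n/C_\varepsilon}$.*

For the ODE without a floor, $\ell=0$, so part (a) always applies:

$$\mathcal E\asymp\min\{\tau/\sigma^2,\ 1/\alpha_T\}.$$

Unweighted DPS has $\mathbb E\,\mathcal E=O(1/\lambda)$ on the same problem for every $\zeta$. For the reverse SDE, $S=1$ and part (b) applies when $\lambda$ is large, in agreement with the clean-data observations of Yang et al.

The mechanism is as follows. Strong guidance fits $\hat{\boldsymbol x}_0$ to the data while $\alpha$ is still tiny, which requires a state of size $y_i/\sqrt\alpha$. The state must then shrink at a speed proportional to $|y_i|$. Meanwhile the quantile falls until the cap on the force matches, up to a fixed factor, what the measurement of rank $m$ needs. Much larger measurements cannot keep up. Injected noise keeps the fitted residuals away from zero and supplies an extra total force of order $\lambda\ell$.

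**Corollary 3.2.** *Let $c_{\min}=0$, $\alpha_T\le1/\lambda$, $\lambda,n\to\infty$, and*

$$\zeta^2=\kappa\,\frac{\log\log\lambda}{\log\lambda}$$

*for a fixed $\kappa\ge0$. If $\kappa<1$, then $\mathcal E\asymp\lambda/(\log\lambda)^\kappa$ with probability tending to one. If $\kappa\ge1$, then $\mathcal E\to0$ in probability.*

This follows from Theorem 3.1 because $(\lambda\ell/S)^2=\kappa(\log\lambda)^{\kappa-1}\log\log\lambda$. Similarly, the critical floor for the ODE with $\alpha_T\le1/\lambda$ has order $\sigma/\sqrt\tau$. A much smaller numerical safeguard does not prevent the failure.

Under strong guidance the divergent measurements can be identified.

**Theorem 3.3.** *Let $\zeta=c_{\min}=0$ and let $\psi$ be nondecreasing. Fix $n$, $\boldsymbol x_T$ and $\boldsymbol y$ with $Q=|\boldsymbol y|_{(m)}>0$, and put $\mu=Q\,\psi(\infty)/\psi(1)$. As $\alpha_T\to0$ and $\lambda\alpha_T\to\infty$, every limit point of $\sqrt{\alpha_T}\,|[F\boldsymbol x_0]_i|$ lies between*

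$$(\mu+Q)\frac{(|y_i|-\mu)_+}{|y_i|+\mu}\qquad\text{and}\qquad 2\mu\,\frac{(|y_i|-\mu)_+}{|y_i|+\mu}.$$

*For the Huber loss, $\mu=Q$ and the two bounds coincide.*

### 3.2 Limits of Self-Calibration

One could replace the quantile by another scale estimate or vary the temperature over time. Part of the obstruction survives every such change that keeps each force comparable to the average force. This condition is an analogue of bounded self-standardized sensitivity [Hampel et al., 1986].

Write $\|\cdot\|_n$ for the root mean square, $\bar y=\frac1n\sum_i|y_i|$, and $\boldsymbol r(\alpha)$ for the residual at signal level $\alpha$.

**Proposition 3.4.** *Let $\zeta=0$. Replace (2) by any integrable guidance $F^\top\boldsymbol u_t$, possibly depending on time and history, such that*

$$u_{t,i}\,r_i\ge0\quad\text{for all }i,\qquad \max_i|u_{t,i}|\le\frac Kn\sum_i|u_{t,i}| .$$

*Then for every $\boldsymbol y$ and every $\alpha\in[\alpha_T,1]$,*

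$$\sqrt\alpha\,\|\boldsymbol r(1)\|_n+(K+1)\|\boldsymbol r(\alpha)\|_n\ \ge\ (1-\sqrt\alpha)\,\big\|(|\boldsymbol y|-K\bar y)_+\big\|_n .$$

For clean data and fixed $K$, the last norm converges to a positive constant as $n\to\infty$. No such rule can therefore have vanishing residuals at both $\alpha=1/4$ and $\alpha=1$. The quantile rule without a floor belongs to this class for every temperature schedule.

### 3.3 Influence of an Outlier

Let $\Delta$ be the difference between $[F\boldsymbol x_0]_1$ and its value for the unguided sampler with the same initial point and Brownian motion.

**Theorem 3.5.** *(a) Use (2), keep $y_2,\dots,y_n$ clean, and set $y_1=M\ge C(S+\lambda\ell)$. With probability at least $1-Ce^{-bn}-2e^{-M^2/8}$,*

$$b(S+\lambda\ell)-C\ \le\ \Delta\ \le\ C(S+\lambda\ell).$$

*(b) Use instead the fixed threshold $c=A/\lambda$. Then $|\Delta|\le CA$ for every $\boldsymbol y$. If $C_\varepsilon\le A\le\lambda/C_\varepsilon$, the conclusion of Theorem 3.1(b) holds on clean data for every $\zeta$.*

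When $\alpha_T\le1/\lambda$ and $\lambda$ is large,

$$S+\lambda\ell\ \ge\ \sqrt\lambda\,\big(\lambda^{-\zeta^2/2}+\zeta\big)\ \ge\ b\sqrt{\lambda\log\log\lambda/\log\lambda}.$$

The last inequality follows by splitting at $\zeta^2=\log\log\lambda/(2\log\lambda)$. At $\tau=1$, one gross outlier thus moves the quantile-calibrated sampler by at least $\sigma^{-1+o(1)}$, whatever the injected noise and the floor. A fixed threshold reaches any prescribed misfit as $\sigma\to0$ with a displacement bounded independently of $\sigma$.

## 4 Worked Example

The following values come from Theorem 3.3 and are not simulations. Take $q=0.75$, large $n$ and small $\sigma$, so that $Q\approx1.150$. The usual schedule $\beta(t)=0.1+19.9t$ on $[0,1]$ gives $\alpha_T^{-1/2}\approx152$.

| Weighting | $\mu$ | Clean measurements with $\lvert y_i\rvert>\mu$ | Leading-order output for $y_i=2$ |
|---|---|---|---|
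| Huber | 1.150 | 25% | 94 |
| IMQ, weights held fixed | 1.627 | 10.4% | 43 to 51 |

The prior standard deviation is one. In this regime the robust ODE sampler creates large impulses from data that contain none.

## 5 Conclusion

In a Gaussian inverse problem with orthonormal rows, the accuracy of quantile-calibrated RDP is governed by the ratio $\lambda\ell/S$ when $\ell$ is small, and its sensitivity to a gross outlier by the sum $S+\lambda\ell$. The fixed-threshold theorem of Yang et al. is unaffected. It cannot, however, be supplemented by a clean-data guarantee for the adaptive rule that holds for all solvers.

**Limitations.** The positive results are proved only for this Gaussian model. We do not treat discretization, compactly supported priors or clipped denoisers, and the last two would limit the size of the error. The lower bound on the final output assumes constant temperature. For arbitrary schedules we prove only the two-level bound of Proposition 3.4.

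## Appendix A: Proof of Main Results

### A.1 Assumptions

**Assumption A.1.** The function $\psi$ is odd and $1$-Lipschitz, and $u\psi'(u)$ is bounded. There are $0<\psi_-\le\psi_+<\infty$ such that

$$\psi_-\min\{u,1\}\le\psi(u)\le\psi_+\quad(u\ge0),\qquad \omega:=\sup_{u\le v}\big(\psi(u)-\psi(v)\big)<\psi_-^2/\psi_+ .$$

For Huber, $(\psi_-,\psi_+,\omega)=(1,1,0)$. For IMQ with weights held fixed, the triple is $(2^{-1/2},1,0)$. For differentiated IMQ, $\psi'(u)=(2-u^2)/\big(2(1+u^2)^{5/2}\big)$, so $\psi$ rises to about $0.544$ and then decreases to $1/2$. In that case we may take $\psi_-=1/2$ and $\psi_+=0.55$, and $\omega<0.05$.

The assumption makes the drift globally Lipschitz, so the sampler is well defined. When $c_{\min}=0$, at least $(1-q)n$ residuals are as large as the threshold. Hence (2) satisfies the hypothesis of Proposition 3.4 with $K=\psi_+/((1-q)\psi_-)$.

### A.2 Notation and setup

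Use $\alpha\in[\alpha_T,1]$ as the clock, with a dot for its derivative. Put

$$a=\frac{1-\zeta^2}2,\qquad s(\alpha)=\alpha^{-a},\qquad \alpha_0=\max\{\alpha_T,1/\lambda\}.$$

Then

$$S=s(\alpha_0),\qquad \lambda(\alpha_0-\alpha_T)\le1,\qquad \lambda\int_{\alpha_T}^{\alpha_0}s\le2S,\qquad \int_0^\alpha s\le2\sqrt\alpha.\tag{3}$$

Define the rescaled state $X=\alpha^{\zeta^2/2}F\boldsymbol x_t$, residual $R=s\boldsymbol y-X=s\boldsymbol r$, and threshold $\gamma=sc_t$. Equations (1)–(2) become

$$\mathrm dX_i=\lambda\Psi_i\,\mathrm d\alpha+\zeta s\,\mathrm dW_i,\qquad \Psi_i=\gamma\,\psi(R_i/\gamma),\qquad \gamma=\max\{|R|_{(m)},sc_{\min}\},$$

with independent Brownian motions $W_i$. At $\alpha=1$ we have $X=F\boldsymbol x_0$. The force $\Psi_i$ has the sign of $R_i$, and

$$\psi_-\min\{|R_i|,\gamma\}\le|\Psi_i|\le\min\{|R_i|,\psi_+\gamma\}.\tag{4}$$

Write $X=N+H$, where $H_i=\lambda\int_{\alpha_T}^\alpha\Psi_i$ and $N$ is the unguided process. The $N_i$ are independent Brownian motions read at time $\alpha^{\zeta^2}\le1$. Thus the variables $N_i^*=\sup_\alpha|N_i|$ are i.i.d. and uniformly sub-Gaussian, and $\mathbb P(N_i^*\le1)\ge b$.

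The central quantity is the *impulse*

$$I(\alpha)=\lambda\int_{\alpha_T}^{\alpha}\gamma .$$

By (4), $|\dot H_i|\le\psi_+\dot I$ for every $i$.

For unweighted DPS, $\Psi=R$, and the linear equation gives

$$X(1)=e^{-\lambda(1-\alpha_T)}X(\alpha_T)+\int_{\alpha_T}^1e^{-\lambda(1-\alpha)}s\,(\lambda\boldsymbol y\,\mathrm d\alpha+\zeta\,\mathrm dW).$$

Splitting the integral at $1/2$ gives the bound $\mathbb E\,\mathcal E=O(1/\lambda)$ quoted in Section 3.1.

Since $\psi$ is odd, we may flip coordinates and assume $y_i\ge0$. Except in Section A.5, $Q$ denotes the population $q$-quantile of a clean $y_i$. It lies in $[z_q,\sqrt2z_q]$, where $z_q=\Phi^{-1}((1+q)/2)$.

Given $\eta\in(0,z_q/2]$, there are $p>0$ and $Y<\infty$ such that, for $k=\lceil pn\rceil$, with high probability

$$\#\{y_i\le Q+\eta\}\ge m+k,\qquad \#\{y_i<Q-\eta\}\le m-2k,\qquad \#\{y_i>Y\}\le k,\qquad \sum_i(N_i^*)^2\le Cn.\tag{5}$$

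This follows from the Hoeffding and Bernstein inequalities, and it remains true if $y_1$ is replaced by any fixed number. We work on this event. Constants may depend on $\eta$, which will be chosen in terms of $q$ and $\psi$.

Set $G=\{i:y_i\le Q+\eta\}$ and $B=\{i:y_i\le Y\}$. Both sets are independent of the sampler's noise.

### A.3 Auxiliary lemmas

**Lemma A.2 (Envelopes).** *For any threshold process, and all $\alpha\ge\alpha'$ in $[\alpha_T,1]$:*

1. $-N_i^*\le H_i(\alpha)\le2Sy_i+N_i^*$.
2. $H_i(\alpha)\le\max\{H_i(\alpha'),\ s(\alpha')y_i+N_i^*\}$.
3. *If $y_i\le y_j+v$ with $v\ge0$, then* $H_i(\alpha)-H_j(\alpha)\le2Sv+\omega I(\alpha)+N_i^*+N_j^*$.

*Proof.* Suppose $U(\alpha_T)=0$ and $\dot U\le\lambda(sA_1+A_2-U)_+$ with $A_1,A_2\ge0$. Since $s$ is nonincreasing,

$$U(\alpha)\le\max\{U(\alpha'),\ s(\alpha')A_1+A_2\}.$$

By (3), $U\le2SA_1+A_2$ up to time $\alpha_0$, and therefore at all times.

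By (4), this applies to $U=H_i$ with $(A_1,A_2)=(y_i,N_i^*)$, and to $U=-H_i$ with $(A_1,A_2)=(0,N_i^*)$. This proves the first two claims.

For the third, Assumption A.1 gives $\Psi_i-\Psi_j\le(R_i-R_j)_+ +\omega\gamma$. So the same argument applies to $U=H_i-H_j-\omega I$ with $(A_1,A_2)=(v,N_i^*+N_j^*)$. ∎

Let $D(\alpha)$ be the average of the $k$ largest values of $|R_i|$ over $i\in G$. By (5), at least $k+1$ indices in $G$ have $|R_i|\ge|R|_{(m)}$. Together with Lemma A.2, this gives

$$|R_i|\le(s+2S)y_i+2N_i^*,\qquad \gamma\le\max\{s,D\}\le C(s+S).\tag{6}$$

The next lemma is the key estimate. It bounds all future impulse in terms of the moderate measurements alone.

**Lemma A.3 (Impulse budget).** *Fix $\alpha'$. With high probability, for all $\alpha\ge\alpha'$,*

$$\psi_-\big(I(\alpha)-I(\alpha')\big)\le D(\alpha')+Cs(\alpha')+C\lambda\ell\sqrt\alpha.\tag{7}$$

*Consequently, with high probability, for all $\alpha$,*

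$$I(\alpha)\le C(S+\lambda\ell\sqrt\alpha).\tag{8}$$

*Proof.* Put $\ell'=\max\{\ell,1/\lambda\}\le1$ and $\theta=\ell's$. We smooth the sum of the $k$ largest residuals in the standard way [Nesterov, 2005]:

$$V=\max\Big\{\sum_{i\in G}u_iR_i-\frac\theta2\|u\|^2:\ u\in[-1,1]^G,\ \|u\|_1\le k\Big\}.$$

Then $0\le V\le kD$. The gradient of $V$ in $R$ is the maximizer $u$, which is $1/\theta$-Lipschitz and satisfies $u_iR_i\ge0$. Also $|\partial_\theta V|\le k/2$.

We claim that

$$\langle u,\Psi\rangle\ge k\psi_-(\gamma-\theta).\tag{9}$$

This is clear if $\gamma\le\theta$. Otherwise $\gamma=|R|_{(m)}$, and at least $k+1$ indices in $G$ have $|R_j|\ge\gamma$. One of them has $|u_j|<1$. Increasing this $|u_j|$ has marginal gain at least $\gamma-\theta>0$, so optimality forces $\|u\|_1=k$. It also forces $|R_i|\ge\gamma-\theta$ whenever $u_i\ne0$, since otherwise moving mass from $i$ to $j$ would increase the objective. Now (4) gives (9).

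Apply Itô's formula, after mollifying $V$ in $R$, and use $\zeta^2s^2/\theta\le\lambda\ell's$. This gives

$$\mathrm dV\le\Big[k(Q+\eta)|\dot s|+\frac k2|\dot\theta|-\lambda k\psi_-(\gamma-\theta)+\frac n2\lambda\ell's\Big]\mathrm d\alpha-\zeta s\langle u,\mathrm dW\rangle .$$

The martingale has quadratic variation at most $k\int\zeta^2s^2\le k$. It therefore stays below $k$ with probability at least $1-e^{-k/2}$. Integrate, use $V\ge0$ and (3), and divide by $k$. Since $n/k\le1/p$ and $\lambda\ell'\le\lambda\ell+1$, this proves (7).

By (3) and (6), both $I(\alpha_0)$ and $D(\alpha_0)$ are at most $CS$. Taking $\alpha'=\alpha_0$ gives (8). ∎

**Lemma A.4 (A fitted measurement).** *For each $\alpha\in[2\alpha_0,1]$ there is $j$ with $Q-\eta\le y_j\le Y$ and*

$$|s(\alpha)y_j-H_j(\alpha)|+N_j^*\le C+\frac{Cs(\alpha)}{\lambda\alpha}.$$

*Proof.* Let $\tilde R_i=sy_i-H_i=R_i+N_i$, which is continuously differentiable. Let $\mathcal A$ index the $m-k$ smallest values of $|\tilde R_i|$ in $B$, and let $V$ be their sum.

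At least $m-k$ indices in $B$ have $|R_i|\le\gamma$, and for these $(|\tilde R_i|-\gamma)_+\le N_i^*$. By the minimality of $\mathcal A$,

$$\sum_{i\in\mathcal A}\min\{|\tilde R_i|,\gamma\}\ge V-\sum_iN_i^* .$$

Since $\psi$ is $1$-Lipschitz, $\operatorname{sign}(\tilde R_i)\Psi_i\ge\psi_-\min\{|\tilde R_i|,\gamma\}-N_i^*$. Hence, almost everywhere,

$$\dot V\le nY|\dot s|-\lambda\psi_-V+C\lambda n .$$

Lemma A.2 gives $V(\alpha_0)\le CSn$. Integrating from $\alpha_0$ and splitting the integral at $\alpha/2$,

$$\frac{V(\alpha)}n\le CSe^{-\lambda\psi_-\alpha/2}+\frac{Cs(\alpha)}{\lambda\alpha}+C .$$

The first term is absorbed by the second because $S\le s(\alpha)\sqrt{\lambda\alpha}$.

By (5), at least $k$ members of $\mathcal A$ have $y_j\ge Q-\eta$. One of them satisfies $|\tilde R_j|+N_j^*\le(V+\sum_iN_i^*)/k$. ∎

Apply this lemma with $\eta=z_q/2$ at the time $\alpha_1$ defined by $s(\alpha_1)=S/K_1$, where $S\ge K_1\ge2$. We have $\lambda\alpha_1\ge\alpha_1/\alpha_0\ge K_1^2$. For a large constant $K_1$ we get

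$$\psi_+I(\alpha_1)\ge H_j(\alpha_1)\ge s(\alpha_1)Q/4-C .$$

Thus there are constants $K_1,S_0,b_0$, depending only on $q$ and $\psi$, such that with high probability

$$I(\alpha_1)\ge b_0S\qquad\text{if }S\ge S_0.\tag{10}$$

**Lemma A.5 (Noise sustains the threshold).** *For each $h\in(0,1/2]$, with high probability,*

$$\lambda\int_{1-h}^1\min\{\gamma,\ell\}\,\mathrm d\alpha\ge b\lambda\ell h-C.$$

*Proof.* If $\ell=c_{\min}$, then $\gamma\ge\ell$ and the claim is immediate. Otherwise $\zeta^2=\lambda\ell^2$ and $\ell>0$.

Fix an even $C^2$ function $f$ with $f''=1$ on $[-1,1]$, $f''\ge-q/4$ everywhere, and $f'$ compactly supported. Put

$$P=\frac\ell n\sum_{i\in B}f(R_i/\ell),$$

so that $|P|\le C$. On $[1/2,1]$ we have $1\le s^2\le2$ and $|\dot s|\le2$. By (4), $|f'(R_i/\ell)\Psi_i|\le C\min\{\gamma,\ell\}$.

If $\gamma\le\ell$, then at least $m-k\ge qn/2$ indices in $B$ have $|R_i|\le\ell$. In all cases, therefore,

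$$\frac1n\sum_{i\in B}f''(R_i/\ell)\ge\frac q4-\frac q2\cdot\frac{\min\{\gamma,\ell\}}\ell .$$

Itô's formula gives

$$\mathrm dP\ge\big[q\lambda\ell/8-C\lambda\min\{\gamma,\ell\}-C\big]\mathrm d\alpha+\mathrm d\mathcal M,$$

where the martingale $\mathcal M$ has quadratic variation at most $C/n$. Its increment is at least $-1$ with high probability. Integrating over $[1-h,1]$ proves the claim. ∎

### A.4 Proof of Theorem 3.1

**Part (a).** The upper bound follows from (6) at $\alpha=1$, since $\sum_iy_i^2\le Cn$ with high probability.

For the lower bound, we may assume $\lambda\ell\le S$, so (8) gives $I(1)\le CS$. Put

$$\rho=\psi_--\frac{\omega\psi_+}{\psi_-}>0,\qquad \eta=\min\Big\{\frac{z_q}2,\ \frac{\rho\,b_0\psi_-}{16\psi_+}\Big\}.$$

We use (10) together with (5) for this $\eta$. The constant $b_0$ was fixed before $\eta$. Let $K_2\ge K_1$ be a constant chosen below. Suppose first that $S\ge S_*$, where the constant $S_*\ge\max\{S_0,K_2\}$ is chosen last. Define $\alpha_2\ge\alpha_1$ by $s(\alpha_2)=S/K_2$.

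*Step 1: little impulse remains after $\alpha_2$.* Lemma A.4 gives an index $j$ with $y_j\ge Q-\eta$ and $H_j(\alpha_2)+N_j^*\le CS/K_2$. Every $i\in G$ has $y_i\le y_j+2\eta$. Lemma A.2(3) therefore gives

$$-R_i(\alpha_2)\le H_i(\alpha_2)+N_i^*\le4\eta S+\omega I(\alpha_2)+CS/K_2+2N_i^* .$$

Lemma A.2(1) gives $R_i(\alpha_2)\le CS/K_2+2N_i^*$. Averaging over any $k$ indices of $G$ and using (5), we obtain

$$D(\alpha_2)\le4\eta S+\omega I(\alpha_2)+CS/K_2 .$$

By (7), with high probability,

$$\psi_-\big(I(1)-I(\alpha_2)\big)\le4\eta S+\omega I(\alpha_2)+C(S/K_2+\lambda\ell).\tag{11}$$

The constant $C$ here does not depend on $K_2$.

*Step 2: large measurements are pushed outward until $\alpha_2$.* Let

$$L=\{i:\ Y_1\le y_i\le2Y_1,\ N_i^*\le1\}.$$

For $\alpha\le\alpha_2$ we have $S\le K_2s(\alpha)$. If $Y_1$ is a large enough constant multiple of $K_2$, then (6) shows that every $i\in L$ satisfies

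$$R_i\ge sY_1-1-CS\ge\gamma$$

throughout this interval. By (4), $H_i(\alpha_2)\ge\psi_-I(\alpha_2)$.

*Step 3: they cannot return.* For $i\in L$, inequality (11) gives

$$\begin{aligned}H_i(1)&\ge\psi_-I(\alpha_2)-\psi_+\big(I(1)-I(\alpha_2)\big)\\&\ge\rho\,I(\alpha_2)-\frac{\psi_+}{\psi_-}\big(4\eta S+C(S/K_2+\lambda\ell)\big).\end{aligned}$$

By (10), the first term is at least $\rho b_0S$. The term containing $\eta$ is at most $\rho b_0S/4$. Choose $K_2$ large, and the constant in the hypothesis $\lambda\ell\le bS$ small, so that the remaining terms are also at most $\rho b_0S/4$. For a large enough $S_*$,

$$X_i(1)-y_i\ge\rho b_0S/2-1-2Y_1\ge\rho b_0S/4 .$$

The set $L$ contains at least $bn$ indices with high probability. This proves the claim for $S\ge S_*$.

If $S<S_*$, then $|H_i(1)|\le CS_*$ for all $i$. With high probability, at least $bn$ indices have $N_i^*\le1$ and $y_i\ge(C+1)S_*+1$. Each of them has $R_i(1)\ge S_*>S$, which completes part (a).

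**Part (b).** Use $\eta=z_q/2$ and fix $h,\delta\in(0,1/2]$. Apply Lemma A.2 with $\alpha'=\max\{\delta,\alpha_T\}$. Using (8) and $I(\alpha_T)=0$, we get

$$|R_i(1-h)|\le C(S+\lambda\ell\sqrt\delta)+2y_i/\sqrt\delta+2N_i^* .\tag{12}$$

Let $O_i$ be the oscillation of $sy_i-N_i$ on $[1-h,1]$. Doob's inequality gives $\mathbb E\,O_i^2\le Ch$.

Suppose $|R_i|\le\ell$ at some time in this window. Since the guidance always points toward $R_i=0$, integrating from the last such time gives $|R_i(1)|\le\ell+O_i$.

Otherwise $R_i$ keeps its sign, and the guidance reduces $|R_i|$ at rate at least $\lambda\psi_-\min\{\gamma,\ell\}$. Lemma A.5 then gives

$$|R_i(1)|\le|R_i(1-h)|+O_i-\psi_-(b\lambda\ell h-C).$$

Choose $\delta$ so that $C\sqrt\delta\le\psi_-bh/2$. In both cases,

$$|R_i(1)|\le\ell+O_i+\big(2y_i/\sqrt\delta+2N_i^*-\Gamma\big)_+,\qquad \Gamma=\tfrac12\psi_-b\lambda\ell h-CS.$$

The right-hand sides are i.i.d. and, for $\Gamma\ge0$, sub-Gaussian with a constant depending only on $\delta$. First take $h$ small. Then take $C_\varepsilon$ so large that $\ell$ is small and $\Gamma$ is large. Their mean square is then at most $\varepsilon/2$, and Bernstein's inequality finishes the proof. ∎

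### A.5 Proof of Theorem 3.3

Here $Q=|\boldsymbol y|_{(m)}$, and eventually $S=\alpha_T^{-1/2}$. Put $\psi_1=\psi(1)$ and $Y=\max_iy_i$. Use the clock $t=1-s/S\in[0,1-1/S]$, with a prime for its derivative. Set $z_i=-R_i/S$, $\bar\gamma=|z|_{(m)}$ and $J=I/S$. Then

$$z_i'=y_i-J'\psi(z_i/\bar\gamma),\qquad J'=\frac{2\lambda\alpha_T}{(1-t)^3}\,\bar\gamma,\qquad z_i(0)=-y_i+o(1).$$

The derivative of an order statistic agrees almost everywhere with that of any function attaining it. Hence

$$|\bar\gamma'+\psi_1J'|\le Y.\tag{13}$$

Since $\lambda\alpha_T\to\infty$, it follows that $\bar\gamma\to0$ uniformly on $t\ge t_0$, for each $t_0>0$.

*The limiting impulse.* Let $D_+$ be the maximum of $|z_i|$ over $m$ indices with the smallest $y_i$. Then $D_+\ge\bar\gamma$, so $D_+'\le Q-\psi_1J'$. As $D_+(0)=Q+o(1)$, we obtain

$$\psi_1J(t)\le Q(1+t)+o(1).$$

Let $D_-$ be the minimum of $|z_i|$ over $\{i:y_i\ge Q\}$. This set has at least $n-m+1$ elements, so $D_-\le\bar\gamma$. If the minimizing $z_i$ is positive, then $D_-'\ge Q-\psi_1J'$. Otherwise $D_-'\ge-Y-\psi_1J'$.

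The second case occupies time $o(1)$. Indeed, each of these coordinates has $z_i'\ge Q$ while $z_i\le0$, and $\bar\gamma\to0$ away from $t=0$. Since $D_-(0)=Q+o(1)$ and $D_-(t)\to0$, we get the matching lower bound. Thus, uniformly on $t\ge t_0$,

$$J(t)\to Q(1+t)/\psi_1.\tag{14}$$

*The limiting trajectory.* Extend $z_i$ as a constant after time $1-1/S$. By (14), every subsequence has a further subsequence along which $z_i$ converges, uniformly away from $0$, to a Lipschitz function $z$ on $(0,1]$. This limit satisfies $|z'-y_i|\le\mu$. Because $\bar\gamma\to0$, it also satisfies

$$z'=y_i-\mu\operatorname{sign}z\qquad\text{where }z\ne0 .$$

Its initial value obeys

$$\min\{0,Q-y_i\}\le z(0+)\le\min\{0,\mu-y_i\}.$$

For the upper bound, use (14) and the fact that $z_i'\le y_i$ when $z_i\ge0$. For the lower bound, (13) gives $(z_i+\bar\gamma)'\ge-Y$ whenever $z_i+\bar\gamma<0$, and this sum starts at $Q-y_i+o(1)$.

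The function $z$ reaches zero at time $t_*=-z(0+)/(y_i+\mu)<1$. If $y_i\le\mu$, it stays there. If $y_i>\mu$, it is strictly increasing, and

$$z(1)=(y_i-\mu)(1-t_*),\qquad \frac{\mu+Q}{y_i+\mu}\le1-t_*\le\frac{2\mu}{y_i+\mu}.$$

Finally, $\sqrt{\alpha_T}\,[F\boldsymbol x_0]_i=z_i(1-1/S)+y_i/S\to z(1)$. ∎

### A.6 Proof of Proposition 3.4

In the coordinates of Section A.2, $\dot X=U$, where $U$ is a positive multiple of $\boldsymbol u_t$. Since $U_iR_i\ge0$, almost everywhere

$$\frac{\mathrm d}{\mathrm d\alpha}|R_i|\le|y_i||\dot s|-|U_i| .$$

Write $s=s(\alpha)=\alpha^{-1/2}$. Averaging over $i$ and integrating,

$$\int_\alpha^1\frac1n\sum_j|U_j|\le s\|\boldsymbol r(\alpha)\|_n+(s-1)\bar y .$$

By hypothesis, each $\int_\alpha^1|U_i|$ is at most $K$ times this bound. We also have

$$r_i(1)-s\,r_i(\alpha)=-(s-1)y_i-\int_\alpha^1U_i .$$

Therefore

$$(s-1)(|y_i|-K\bar y)_+\le|r_i(1)|+s|r_i(\alpha)|+Ks\|\boldsymbol r(\alpha)\|_n .$$

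Take root mean squares and divide by $s$. ∎

### A.7 Proof of Theorem 3.5

**Part (a).** We have $\Delta=H_1(1)$. The event (5) and Lemmas A.2–A.5 allow an arbitrary value of $y_1$. By (8), (10) and Lemma A.5 with $h=1/2$, with high probability,

$$b(S+\lambda\ell)-C\le I(1)\le C(S+\lambda\ell).$$

With probability at least $1-2e^{-M^2/8}$ we have $N_1^*\le M/2$. On this event, (6) and the lower bound on $M$ give

$$R_1\ge sM/2-\psi_+I(1)\ge\gamma$$

at all times. By (4), $\psi_-I(1)\le\Delta\le\psi_+I(1)$.

**Part (b).** For the fixed threshold, $\gamma=sA/\lambda$. By (3), $I(\alpha)\le2A\sqrt\alpha$, so $|\Delta|\le2\psi_+A$.

Now repeat the proof of Theorem 3.1(b) with $A/\lambda$ in place of $\ell$. The bound on $I$ gives (12) without the term $S$. The conclusion of Lemma A.5 holds deterministically because $\gamma\ge A/\lambda$. The same argument therefore applies with $\Gamma=\frac12\psi_-bAh-C$, which is large when $A\ge C_\varepsilon$. ∎
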